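# Local Lyapunov functions with spherical level sets for $C^1$ discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, an asymptotically stable equilibrium always has a Lyapunov function whose sublevel sets are balls. In discrete time, total stability results have had to assume this property. We prove that it holds locally, in every dimension, for every system that is $C^1$ near the equilibrium, whether invertible or not. Moreover, a continuous local change of coordinates makes the norm of the state at least halve at each step. The Lyapunov function can be taken $C^\infty$ and without critical points other than the equilibrium, except possibly when the dimension is four and the Jacobian has no eigenvalue in the open unit disc. Under a spectral gap condition, the conclusions extend to Lipschitz systems and to the whole domain of attraction, with a similar exception. In every dimension $n\ge2$, the local result fails for maps that are only differentiable and Lipschitz. We also show that, for $n\neq4$, a continuous Lyapunov function with ball-shaped sublevel sets can always be replaced by a smooth one without spurious critical points, and that this is false for a $C^\infty$ non-invertible system on $\mathbb R^4$. Finally, we apply the results to total stability and integral action.

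## 1. Introduction

The shape of Lyapunov sublevel sets matters whenever topology enters stability analysis. For differential equations, Wilson [2] showed that the level sets of a smooth Lyapunov function are homotopy spheres. This fact underlies the persistence of equilibria that justifies integral action [3], and the equivalence of asymptotic and exponential stability up to a change of coordinates [4]. It is also behind the study of spaces of stable systems [5] and the parametrization of Lyapunov functions by invertible networks [6]. Its proof slides points along the flow, and so does not apply to maps.

In discrete time, converse theorems [7, 8] provide smooth Lyapunov functions but say nothing about their shape. Spherical level sets were nevertheless used in [9]. Zoboli, Astolfi and Andrieu [1] pointed out the gap by exhibiting a Lyapunov function for $x^+=x/2$ with disconnected sublevel sets. Their result on persistence of equilibria therefore assumes a sublevel set homeomorphic to a ball. Their example concerns one badly chosen function, and leaves open whether a good one always exists.

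To our knowledge, the answer was available in two cases. If the Jacobian is Schur stable, a quadratic function works locally. If the map is a homeomorphism, it is conjugate to a linear one by theorems of Kerékjártó, Homma–Kinoshita and Husch [10–12], completed by later rigidity results (Lemma 1 below). Neither case covers a non-invertible system with critical eigenvalues, such as a critical system with a delay or a deadbeat mode. Nor does a topological conjugacy provide a smooth Lyapunov function.

The goal of this paper is to answer the question. We prove the following.

- Near an asymptotically stable equilibrium of a $C^1$ map, there are continuous coordinates in which the norm at least halves at each step. They can be taken smooth away from the equilibrium, unless $n=4$ and the Jacobian has no eigenvalue in the open unit disc (Theorem 2). We do not settle smoothness in that case.
- Under a spectral gap condition, such coordinates exist on the whole domain of attraction of a Lipschitz system (Theorem 1).
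- Continuity of the derivative cannot be dropped when $n\ge2$ (Theorem 3).
- For continuous systems with $n\ne4$, Lyapunov functions with ball-shaped sublevel sets exist if and only if Lyapunov functions without spurious critical points do (Proposition 1). For $n=4$ this equivalence is false, because of exotic smooth structures (Theorem 4).

In continuous time, the corresponding smooth statements rely on the Poincaré conjecture and meet its open smooth version at $n=5$; see [4, 5]. Proposition 1 has no such restriction at $n=5$.

Two ingredients are classical. One is the invertible case just recalled. The other is the reduction to an invariant manifold with asymptotic phase, in the spirit of Pliss [13] and of Aulbach and Garay [14], which we reprove in the form we need. Our contribution is the resulting theorem for non-invertible systems, its smooth version, and the examples that delimit both.

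Section 2 contains the converse Lyapunov results and the examples. Section 3 applies them to total stability and integral action. Section 4 concludes.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm unless another norm is specified, and $f^k$ for the $k$-th iterate of $f$. *Smooth* means $C^\infty$. A *smooth ball* is the image of the closed unit ball of $\mathbb R^n$ under a smooth embedding in $\mathbb R^n$. A set $\mathcal X$ is *forward invariant* if $f(\mathcal X)\subseteq\mathcal X$.

We use four results from topology.

- **(T1)** If $D'\subset\operatorname{int}D$ are smooth balls, then $D\setminus\operatorname{int}D'$ is diffeomorphic to $S^{n-1}\times[0,1]$. This follows from the disc theorem [15, Ch. 8] and holds for every $n$.
- **(T2)** If $n\ne4$, an open subset of $\mathbb R^n$ homeomorphic to $\mathbb R^n$ is diffeomorphic to it [16, 17]. Some open subset of $\mathbb R^4$ is homeomorphic but not diffeomorphic to $\mathbb R^4$ [18, Ch. 9].
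- **(T3)** An increasing union of open sets homeomorphic to $\mathbb R^n$ is homeomorphic to $\mathbb R^n$. The restriction of a continuous injection $\mathbb R^n\to\mathbb R^n$ to a closed ball extends to a homeomorphism of $\mathbb R^n$ [19].
- **(T4)** Let $p\ge3$. A closed topological manifold homotopy equivalent to one of the two linear $S^{p-1}$-bundles over the circle is homeomorphic to that bundle. For $p=3$ this follows from the prime decomposition and the Poincaré conjecture [20]. For $p\ge4$, see [21, 22] and [23, Ch. 11].

## 2. Converse Lyapunov results

Consider the system
$$
x^+=f(x),\qquad f(0)=0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R^n$ is continuous. Let $\mathcal D$ be an open forward invariant neighborhood of the origin.

A *Lyapunov function on $\mathcal D$* is a continuous $V:\mathcal D\to\mathbb R_{\ge0}$ that vanishes only at $0$, has compact sublevel sets, and satisfies $V(f(x))<V(x)$ for $x\neq0$. It is *regular* if it is $C^1$ with nonzero gradient on $\mathcal D\setminus\{0\}$.

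An *exponential chart on $\mathcal D$* is a homeomorphism $T:\mathcal D\to\mathbb R^n$ with $T(0)=0$ and
$$
|T(f(x))|\le\tfrac12|T(x)|,\qquad\forall x\in\mathcal D. \tag{2}
$$
Any factor in $(0,1)$ would do, since $T$ can be replaced by $|T|^{\alpha-1}T$. The chart is *smooth* if it restricts to a smooth diffeomorphism $\mathcal D\setminus\{0\}\to\mathbb R^n\setminus\{0\}$ and all the sets $\{|T|\le r\}$, $r>0$, are smooth balls.

### 2.1. Existence of a smooth chart

We first relate these notions. No regularity of $f$ beyond continuity is needed.

**Proposition 1.** *Consider the following properties of system (1) on $\mathcal D$.*

*(a) Some Lyapunov function has all its sets $\{V\le c\}$, $c>0$, homeomorphic to the closed unit ball.*

*(b) There is an exponential chart.*

*(c) There is a smooth exponential chart.*

*(d) There is a regular Lyapunov function.*

*(e) There is a Lyapunov function $V$ such that, whenever $0<c'<c$, some smooth ball $D$ satisfies*
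$$
\{V\le c'\}\subset\operatorname{int}D,\qquad D\subset\{V<c\}. \tag{3}
$$

*Then (c) $\Leftrightarrow$ (d) $\Leftrightarrow$ (e) $\Rightarrow$ (b) $\Rightarrow$ (a). If $n\ne4$, all five are equivalent. Under (c), there is a regular Lyapunov function $W$ that is smooth on all of $\mathcal D$, has smooth balls as sublevel sets, and satisfies $W\circ f\le W/2$.*

**Proof.** The implication (c) $\Rightarrow$ (b) is trivial. Taking $V=|T|$ gives (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (d).

*Step 1: Every regular Lyapunov function satisfies (3).* Take a closed round ball $B\subset\{V<c'\}$ centered at $0$, and $c_0>0$ with $\{V\le c_0\}\subset\operatorname{int}B$. By a partition of unity, there is a smooth vector field $X$, compactly supported in $\{0<V<c\}$, such that $\nabla V\cdot X\ge0$ everywhere and $\nabla V\cdot X>0$ on $\{c_0\le V\le c'\}$.

Its flow $\psi_t$ preserves $\{V<c\}$. Along the backward flow, $V$ never increases, and it decreases at a uniform rate on $\{c_0\le V\le c'\}$. Hence $\psi_{-t}(\{V\le c'\})\subseteq\{V\le c_0\}$ for large $t$, and $D=\psi_t(B)$ satisfies (3).

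*Step 2: (a) $\Rightarrow$ (e) for $n\ne4$.* Let $c'<c''<c$. By invariance of domain, the interior of $\{V\le c''\}$ is homeomorphic to $\mathbb R^n$. By (T2), it is diffeomorphic to $\mathbb R^n$. It therefore contains a smooth ball whose interior contains the compact set $\{V\le c'\}$.

*Step 3: (e) $\Rightarrow$ (c).* Define
$$
M(c)=\max\{V(f(x)):V(x)\le c\}<c. \tag{4}
$$
The function $M$ is upper semicontinuous, so $c-M(c)$ is bounded away from zero on compact subintervals of $(0,\infty)$. We can thus subdivide $(0,\infty)$ by an increasing sequence $(c_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, so finely that $M(c_k)\le c_{k-3}$ for all $k$.

Choose smooth balls $D_k$ with $\{V\le c_{k-1}\}\subset\operatorname{int}D_k$ and $D_k\subset\{V<c_k\}$. Then
$$
D_{k-1}\subset\operatorname{int}D_k,\qquad f(D_k)\subseteq D_{k-2},\qquad \bigcap_kD_k=\{0\},\qquad\bigcup_kD_k=\mathcal D.
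$$
By (T1), each shell $D_k\setminus\operatorname{int}D_{k-1}$ is a product. By uniqueness of collars [15, Ch. 8], the product structures can be chosen to fit smoothly along the spheres $\partial D_k$.

Propagate a diffeomorphism $\partial D_0\to S^{n-1}$ along these products. We obtain a diffeomorphism $T:\mathcal D\setminus\{0\}\to\mathbb R^n\setminus\{0\}$ which, with $T(0)=0$, is a homeomorphism satisfying $D_k=\{|T|\le2^k\}$. Each set $\{|T|\le r\}$ differs from some $D_k$ by a collar, so it is a smooth ball. If $x\in D_k\setminus D_{k-1}$, then $|T(f(x))|\le2^{k-2}\le|T(x)|/2$. This proves (2).

*Step 4: Smoothness at the origin.* Let $\chi$ be a bounded, smooth, nondecreasing function on $\mathbb R_{\geq 0}$ that vanishes exactly on $[0,1]$. Each function $|T|\chi(2^j|T|)$ is smooth on $\mathcal D$. For sufficiently small $\varepsilon_j>0$, the series
$$
W=\sum_{j\ge0}\varepsilon_j|T|\,\chi(2^j|T|)
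$$
converges with all its derivatives on compact sets. It has the form $W=|T|\beta(|T|)$, with $\beta$ positive and nondecreasing on $(0,\infty)$. Hence $W$ is regular, has the same sublevel sets as $|T|$, and satisfies $W\circ f\le W/2$. ∎

**Remark 1.** Step 3 has no continuous-time analogue. Level sets must be transverse to a flow, and this fixes their diffeomorphism type. A map instead leaves room between a sublevel set and its image, where a standard sphere can be inserted.

### 2.2. Existence of a chart on the domain of attraction

We start from the invertible case. The lemma is classical [10–12]. We include the reduction to (T4) in order to cover all dimensions and both orientations.

**Lemma 1.** *Let $g$ be a homeomorphism of $\mathbb R^p$ for which $0$ is asymptotically stable with domain of attraction $\mathcal B$. Then there is a homeomorphism $H:\mathcal B\to\mathbb R^p$ with $H(0)=0$ and $|H\circ g|=|H|/2$.*

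**Proof.** For $p=1$, the map $g$ is monotone and $H$ is built directly on fundamental intervals. Let $p\ge2$.

We have $g(\mathcal B)=\mathcal B$, and $g^k\to0$ uniformly on compact subsets of $\mathcal B$. Take a closed round ball $B\subset\mathcal B$ centered at $0$, and $N$ with $g^N(B)\subset\operatorname{int}B$. The sets $g^{-jN}(\operatorname{int}B)$ increase to $\mathcal B$, so $\mathcal B$ is homeomorphic to $\mathbb R^p$ by (T3).

By uniform convergence, the iterates of $g$ act freely and properly on $\mathcal B\setminus\{0\}$. Every orbit of this action enters $B$ for a last time, and so meets the compact set $\mathcal F=\overline{B\setminus g(B)}$. The orbit space is therefore a closed manifold. It is homotopy equivalent to the mapping torus of $g$ on $\mathcal B\setminus\{0\}\simeq S^{p-1}$. That mapping torus is homotopy equivalent to the orbit space on $\mathbb R^p\setminus\{0\}$ of $J=\frac12\operatorname{diag}(\pm1,1,\dots,1)$, which is a linear sphere bundle over the circle.

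For $p\ge3$, (T4) gives a homeomorphism of the two orbit spaces, which lifts to their universal covers. For $p=2$, the homotopy equivalence is homotopic to a homeomorphism of surfaces, which lifts to the given covers. In both cases we obtain a homeomorphism $H:\mathcal B\setminus\{0\}\to\mathbb R^p\setminus\{0\}$ conjugating $g$ to $J$ or to $J^{-1}$. The inversion $x\mapsto x/|x|^2$ reduces the second case to the first.

Finally, $x\to0$ exactly when $x\in g^k(\mathcal F)$ with $k\to+\infty$. Hence $H$ extends to a homeomorphism with $H(0)=0$. ∎

We now allow the system to fold, provided it does so only in strongly contracted directions. Write $x=(u,v)\in\mathbb R^p\times\mathbb R^q$ in suitable linear coordinates, with $p+q=n$. In this subsection the two factors carry arbitrary norms, both denoted $|\cdot|$, and $\|x\|=\max\{|u|,|v|\}$.

**Assumption 1.** *We have $f(x)=(A_uu,A_vv)+r(x)$, where $r(0)=0$ and $r$ is $\ell$-Lipschitz for $\|\cdot\|$. The matrices satisfy $|A_vv|\le a|v|$ and $|A_uu|\ge b|u|$, with $a\geq 0$ and*
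$$
a+\ell<1,\qquad a+3\ell<b.
$$

**Remark 2.** Either factor may be trivial, and $A_v$ may be singular. The term $r$ may contain saturations or dead zones. Assumption 1 implies neither stability nor invertibility.

**Theorem 1.** *Let Assumption 1 hold, and let the origin of (1) be asymptotically stable with domain of attraction $\mathcal A$. Then there is an exponential chart on $\mathcal A$. It can be taken smooth unless $n=p=4$.*

**Proof.** We construct an invariant graph on which $f$ is invertible, and split the dynamics along it. We then apply Lemma 1 and Proposition 1. Set
$$
\lambda=a+\ell,\qquad\nu=a+2\ell,\qquad\mu=b-\ell,
$$
so that $\lambda<1$ and $\lambda\le\nu<\mu$. Let $Px=u$ and $Qx=v$.

*Step 1: Cones.* Call a vector $\Delta$ *horizontal* if $|Q\Delta|\le|P\Delta|$, and *vertical* if $|P\Delta|\le|Q\Delta|$. Let $\Delta_j=f^j(x)-f^j(y)$. Assumption 1 gives $|Q\Delta_{j+1}|\le\lambda\|\Delta_j\|$. If $\Delta_j$ is horizontal, it also gives $|P\Delta_{j+1}|\ge\mu\|\Delta_j\|$. Three facts follow.

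1. If $\Delta_0$ is horizontal, then every $\Delta_j$ is horizontal and $|P\Delta_j|\ge\mu^j\|\Delta_0\|$.
2. If $P\Delta_k=0$, then $\Delta_0,\dots,\Delta_k$ are vertical. Indeed, a non-vertical vector is horizontal and nonzero, so fact 1 would apply to it.
3. If every $\Delta_j$ is vertical, then $\|\Delta_{j+1}\|\le\lambda\|\Delta_j\|$ for all $j$.

*Step 2: Invariant graph.* Let $\mathcal L$ be the set of $1$-Lipschitz maps $h:\mathbb R^p\to\mathbb R^q$ with $h(0)=0$. It is convex, and compact for locally uniform convergence.

For $h\in\mathcal L$, the map $g_h(u)=Pf(u,h(u))$ is an $\ell$-Lipschitz perturbation of $A_u$. Since $\ell<b$, it is a homeomorphism of $\mathbb R^p$ with a $\mu^{-1}$-Lipschitz inverse. By fact 1, $f$ maps the graph of $h$ onto the graph of another element $\Gamma h$ of $\mathcal L$. The estimate
$$
|g_h^{-1}(u)-g_{\tilde h}^{-1}(u)|\le(\ell/\mu)\,|(h-\tilde h)(g_{\tilde h}^{-1}(u))|
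$$
shows that $\Gamma$ is continuous. The Schauder–Tychonoff theorem gives $h$ with $\Gamma h=h$. With $g=g_h$ and $m(u)=(u,h(u))$, we have
$$
f\circ m=m\circ g,\qquad\|m(u)\|=|u|. \tag{5}
$$

*Step 3: Asymptotic phase.* Let $d(x)=|Qx-h(Px)|$. Comparing the images of $x$ and $m(Px)$ gives
$$
|Pf(x)-g(Px)|\le\ell\,d(x),\qquad d(f(x))\le(\lambda+\ell)\,d(x)=\nu\,d(x).
$$
Hence the maps $\pi_k=g^{-k}\circ P\circ f^k$ satisfy
$$
|\pi_{k+1}(x)-\pi_k(x)|\le\ell\mu^{-k-1}\nu^k\,d(x).
$$
They converge locally uniformly to a continuous map $\pi$. Since $\pi_k\circ f=g\circ\pi_{k+1}$, we have $\pi\circ f=g\circ\pi$.

By fact 2, the difference $f^j(x)-f^j(m(\pi_k(x)))$ is vertical for $j\le k$. Letting $k\to\infty$, all the differences $f^j(x)-f^j(m(\pi(x)))$ are vertical. Define $z(x)=Qx-h(\pi(x))$. Verticality and fact 3 give
$$
|z(x)|=\|x-m(\pi(x))\|,\qquad|z(f(x))|\le\lambda|z(x)|. \tag{6}
$$

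We claim that $\Phi=(\pi,z)$ is a homeomorphism of $\mathbb R^n$. Suppose $\Phi(x)=\Phi(y)$. Then $Qx=Qy$, so $x-y$ is horizontal and $\|f^j(x)-f^j(y)\|\ge\mu^j\|x-y\|$. On the other hand, both orbits are within $O(\lambda^j)$ of the orbit of $m(\pi(x))$. Since $\lambda<\mu$, we get $x=y$. Moreover, $\|x\|\le|\pi(x)|+|z(x)|$, so $\Phi$ is proper. Its image is thus closed, and it is open by invariance of domain. This proves the claim.

*Step 4: The chart.* By (5), the origin is asymptotically stable for $g$. Let $\mathcal B$ be its domain of attraction, and take $H$ from Lemma 1. By (6), $\mathcal A=\Phi^{-1}(\mathcal B\times\mathbb R^q)$. Hence $w=(H\circ\pi,z)$ is a homeomorphism from $\mathcal A$ onto $\mathbb R^n$. Write $|\cdot|_2$ for the Euclidean norm and set
$$
V=\max\{|H\circ\pi|_2,\ |z|\}.
$$
Then $V\circ f\le\max\{1/2,\lambda\}\,V$. Since $V$ is a norm of $w$, the map $T=V^\alpha w/|w|_2$, with $T(0)=0$, is a homeomorphism. For large $\alpha$ it is an exponential chart. If $n\ne4$, Proposition 1 provides a smooth one.

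*Step 5: The case $n=4$, $p\le3$.* We check (3) for $V$. The set $\Phi(\{V<c\})$ is the product of a convex open set and an open subset of $\mathbb R^p$ homeomorphic to $\mathbb R^p$. By (T2), it is diffeomorphic to $\mathbb R^4$. It thus contains a smooth ball $D_0$ with $\Phi(\{V\le c'\})\subset\operatorname{int}D_0$. To pull this ball back, we approximate $\Phi$ by diffeomorphisms.

Mollify $r$ and $h$. This preserves their Lipschitz bounds and changes them uniformly by at most $\varepsilon\le1$. Denote the resulting maps by $\tilde f,\tilde h,\tilde m$. Step 1 holds for $\tilde f$, both for differences and for tangent vectors.

Fix $k$. By fact 1, $G=P\circ\tilde f^k\circ\tilde m$ satisfies $|G(u)-G(u')|\ge\mu^k|u-u'|$. It is therefore a diffeomorphism of $\mathbb R^p$. Define
$$
\tilde\pi=G^{-1}\circ P\circ\tilde f^k,\qquad\tilde z=Q-\tilde h\circ\tilde\pi,\qquad\tilde\Phi=(\tilde\pi,\tilde z).
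$$
If $\tilde\Phi(x)=\tilde\Phi(y)$, then $Q(x-y)=0$ and $P(\tilde f^k(x)-\tilde f^k(y))=0$, so $x=y$ by fact 1. The same argument for tangent vectors shows that $D\tilde\Phi$ is invertible. By fact 2, $x-\tilde m(\tilde\pi(x))$ is vertical, so
$$
\|x\|\le|\tilde\pi(x)|+|\tilde z(x)|+1. \tag{7}
$$
Thus $\tilde\Phi$ is a diffeomorphism of $\mathbb R^4$.

For fixed $k$, the Lipschitz bound on $G^{-1}$ gives $\tilde\pi\to\pi_k$ uniformly as $\varepsilon\to0$. Taking $k$ large and then $\varepsilon$ small, $\tilde\Phi$ is as close to $\Phi$ as we wish on any given compact set. By (7), the smooth balls $\tilde\Phi^{-1}(D_0)$ all lie in one compact set. For a close enough approximation, $D=\tilde\Phi^{-1}(D_0)$ therefore satisfies (3). Proposition 1 concludes the proof. ∎

### 2.3. Continuously differentiable systems

Near an equilibrium of a $C^1$ map, the spectral gap is automatic. This gives our main result.

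**Theorem 2.** *Let the origin of (1) be asymptotically stable, and let $f$ be $C^1$ near it. Then every neighborhood of the origin contains an open forward invariant neighborhood $\mathcal D$ with an exponential chart. In particular, there is a Lyapunov function $V$ on $\mathcal D$ with $V\circ f\le V/2$ whose sets $\{V\le c\}$, $c>0$, are homeomorphic to the closed unit ball.*

*Suppose in addition that $n\ne4$, or that $Df(0)$ has an eigenvalue in the open unit disc. Then the chart can be taken smooth, and $V$ can be taken smooth and regular, with smooth balls as sublevel sets.*

**Proof.** Let $A=Df(0)$. Split $A=\operatorname{diag}(A_u,A_v)$, where $A_v$ carries the eigenvalues in the open unit disc. In adapted norms, $|A_vv|\le a|v|$ and $|A_uu|\ge b|u|$ for some $0\le a<b<1$. Pick $\ell>0$ with $a+3\ell<b$.

On a small ball $\mathcal U=\{\|x\|\le\varepsilon\}$, the map $f-A$ is $\ell/2$-Lipschitz. The radial retraction $R$ onto $\mathcal U$ is $2$-Lipschitz. Hence $\bar f=A+(f-A)\circ R$ satisfies Assumption 1. It coincides with $f$ on $\mathcal U$, so its origin is asymptotically stable.

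Theorem 1 gives an exponential chart $\bar T$ for $\bar f$, which is smooth under the additional hypothesis. For small $\varrho>0$, the set $\mathcal D=\{|\bar T|<\varrho\}$ lies in $\mathcal U$ and in the prescribed neighborhood. The map $T=\bar T/(\varrho-|\bar T|)$ is an exponential chart for $f$ on $\mathcal D$, and it is smooth if $\bar T$ is. The statements on $V$ follow from Proposition 1. ∎

**Remark 3.** In the excluded case, $f$ is a local diffeomorphism of $\mathbb R^4$. The orbit space of its germ is a $C^1$ manifold homeomorphic to a linear $S^3$-bundle over the circle. If it is diffeomorphic to that bundle, the proof of Lemma 1 yields a regular Lyapunov function, and hence a smooth chart. A counterexample in this case would thus give an exotic smooth structure on one of the two bundles. Appending a scalar state $\zeta^+=0$ always removes the exception.

### 2.4. About the $C^1$ assumption

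The next example differs from that of [1] in that no choice of Lyapunov function can repair it.

**Theorem 3.** *For every $n\ge2$, there is a globally Lipschitz, everywhere differentiable $f:\mathbb R^n\to\mathbb R^n$ such that:*

1. *the origin is globally asymptotically stable;*
2. *every simply connected forward invariant neighborhood of the origin contains the point $(1/2,0,\dots,0)$.*

*In particular, for every Lyapunov function $V$ and all sufficiently small $c>0$, the set $\{V\le c\}$ is not homeomorphic to a ball.*

**Proof.** The image of $f$ will be a curve with infinitely many loops. Filling one loop will force an invariant set to contain the next one.

*Step 1: A model cell.* Let $e_1,e_2$ be the first two basis vectors. Let $\Sigma$ be the circle of radius $1/4$ centered at $\frac12e_1+\frac14e_2$ in the $(x_1,x_2)$-plane. Let $S$ be the $(n-2)$-sphere of radius $1/8$ centered at $\frac12e_1+\frac12e_2$ in the hyperplane $x_1=1/2$. The two are linked, so $\Sigma$ is not null-homotopic in $\mathbb R^n\setminus S$.

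Let $\sigma:[0,1]\to\mathbb R^n$ be a smooth path, constant near its endpoints, that follows the $x_1$-axis from $0$ to $e_1$ and goes once around $\Sigma$ on the way. Let $\beta:\mathbb R^n\to[0,1]$ be smooth, compactly supported in $\{0<x_1<1\}$, equal to $1$ on $S$ and to $0$ on the path.

*Step 2: The map.* For $k\ge1$, set $t_k=1/k$, $\delta_k=t_k-t_{k+1}$ and $\Theta_k(x)=t_{k+1}e_1+\delta_kx$. Define
$$
\gamma(t)=\begin{cases}
\dfrac{t}{1-t}\,e_1,&t\le0,\\[2mm]
\Theta_{k+1}\big(\sigma((t-t_{k+1})/\delta_k)\big),&t\in[t_{k+1},t_k],\ k\ge1,\\[1mm]
e_1/2,&t\ge1,
\end{cases}
$$
$$
\Lambda(x)=x_1+\sum_{k\ge2}(t_{k-1}-t_{k+2})\,\beta\big(\Theta_{k+1}^{-1}(x)\big),\qquad f=\gamma\circ\Lambda.
$$
The terms of the sum have disjoint supports. The ratios $\delta_{k+1}/\delta_k$ and $(t_{k-1}-t_{k+2})/\delta_{k+1}$ are bounded, so $\gamma$ and $\Lambda$ are Lipschitz.

The two maps are smooth away from $t=0$ and $x_1=0$, respectively. Since $\delta_k=O(t_k^2)$, we have $\gamma(t)=te_1+O(t^2)$ and $\Lambda(x)=x_1+O(x_1^2)$. Hence both are differentiable everywhere, and so is $f$.

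*Step 3: Stability.* Since $\beta$ vanishes on the path, $\varphi=\Lambda\circ\gamma$ is the first coordinate of $\gamma$. It maps $[t_{k+1},t_k]$ into $[t_{k+2},t_{k+1}]$, equals $1/2$ for $t\ge1$, and equals $t/(1-t)$ for $t\le0$. Thus $|\varphi(t)|\le|t|$ and $\varphi^j(t)\to0$ for all $t$. Global asymptotic stability follows from $f^{j+1}=\gamma\circ\varphi^j\circ\Lambda$.

*Step 4: Invariant neighborhoods.* Let $\mathcal U$ be a simply connected forward invariant neighborhood of $0$. The set $\Lambda(\mathcal U)$ is an interval containing $[0,t_k]$ for some $k$. By invariance,
$$
\mathcal U\supseteq\gamma([t_{k+1},t_k])\supset\Theta_{k+1}(\Sigma).
$$
This circle is null-homotopic in $\mathcal U$, so $\mathcal U$ meets $\Theta_{k+1}(S)$. If $k\ge2$, then $\Lambda\ge t_{k-1}$ on that sphere, and so $\Lambda(\mathcal U)\supseteq[0,t_{k-1}]$. By induction, $1\in\Lambda(\mathcal U)$. Hence $\gamma(1)=e_1/2\in\mathcal U$. ∎

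**Remark 4.** Repeating the cell toward infinity shows why Theorem 2 is local. Put $\gamma(t)=0$ for $t\le1$ and $\gamma(t)=(k-1)e_1+\sigma(t-k)$ on $[k,k+1]$, $k\geq1$. Put $\Lambda(x)=x_1+3\sum_{k\ge1}\beta(x-(k-1)e_1)$. Then $f=\gamma\circ\Lambda$ is smooth, vanishes near $0$, and brings every point to $0$ in finite time. As in Step 4, $k+1\in\Lambda(\mathcal U)$ implies $k+2\in\Lambda(\mathcal U)$. A simply connected forward invariant set containing $0$ and $2e_1$ is therefore unbounded.

### 2.5. About dimension four

The restriction $n\ne4$ in Proposition 1 is necessary, even for smooth deadbeat systems.

**Theorem 4.** *There is a smooth, compactly supported map $f:\mathbb R^4\to\mathbb R^4$, vanishing near $0$ and with $f^5\equiv0$, such that:*

1. *system (1) has an exponential chart on $\mathbb R^4$;*
2. *every Lyapunov function on $\mathbb R^4$ that is $C^1$ away from the origin has a critical point other than the origin.*

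**Proof.** We design $f$ so that a large invariant ball must contain a prescribed circle, then a prescribed $2$-sphere, then a $3$-sphere, and finally a prescribed compact set.

*Step 1: An exotic level function.* By (T2), take an open set $\mathcal O\subset\mathbb R^4$ that contains $0$ and is homeomorphic, but not diffeomorphic, to $\mathbb R^4$. Some compact set $\mathcal C\subset\mathcal O$ lies in no smooth ball contained in $\mathcal O$. Otherwise $\mathcal O$ would be a union of smooth balls, each in the interior of the next, and would be diffeomorphic to $\mathbb R^4$ by (T1).

Take a homeomorphism $\mathbb R^4\to\mathcal O$ fixing $0$, scaled so that the image of the closed unit ball contains $\mathcal C$. By (T3), its restriction to the closed ball of radius $9$ extends to a homeomorphism $E$ of $\mathbb R^4$. The function $L=|E^{-1}|$ satisfies
$$
\mathcal C\subseteq\{L\le1\},\qquad\{L\le9\}\subset\mathcal O. \tag{8}
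$$

*Step 2: The map.* For $k=1,2,3$, choose a small round ball inside $\{5-k<L<6-k\}$. In it, choose a round $k$-sphere $\Sigma_k$ and a round $(3-k)$-sphere $S_k$ linking it once. Within the same ball, let $\Omega_k\cong S_k\times B^{k+1}$ be a closed tubular neighborhood of $S_k$ disjoint from $\Sigma_k$. Here $B^{k+1}$ is the closed unit ball of $\mathbb R^{k+1}$, and $P_k:\Omega_k\to B^{k+1}$ denotes the projection. Put $\Sigma_4=\mathcal C$.

For $k=0,1,2,3$, there is a smooth map
$$
g_k:\mathbb R^{k+1}\to\{L<5-k\}
$$
whose image contains $\Sigma_{k+1}$. It can be taken compactly supported in $(6,7)$ if $k=0$, and in $\operatorname{int}B^{k+1}$ otherwise. Indeed, $\Sigma_{k+1}$ is covered by finitely many smooth $(k+1)$-discs in the connected open set $\{L<5-k\}$. Each disc is homotopic there to the constant $0$. Its parametrization thus extends to a smooth map supported in a small ball of the domain, and these balls can be taken disjoint.

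Choose a smooth function $\Lambda$ with $|\Lambda-L|<1$. Define $f=g_k\circ P_k$ on $\Omega_k$ for $k=1,2,3$, and $f=g_0\circ\Lambda$ elsewhere. The last expression has compact support in $\{5<L<8\}$, so the four pieces have disjoint supports and $f$ is smooth.

The $k$-th piece has compact support in $\{L>5-k\}$ and takes values in $\{L<5-k\}$. Hence $f^5\equiv0$, and $L\circ f\le\rho L$ for some $\rho<1$. A radial power of $E^{-1}$ is an exponential chart. This proves item 1.

*Step 3: Large invariant balls contain $\mathcal C$.* Let $D$ be a contractible forward invariant set containing $0$ and a point with $L\ge8$. Then $\Lambda(D)\supseteq[1,7]$, so $\Sigma_1\subseteq f(D)\subseteq D$.

Suppose $\Sigma_k\subseteq D$ for some $k\le3$. For each $y\in B^{k+1}$, the sphere $P_k^{-1}(y)$ links $\Sigma_k$. Since $\Sigma_k$ is null-homotopic in $D$, this sphere meets $D$. Thus $P_k(D\cap\Omega_k)=B^{k+1}$, and $\Sigma_{k+1}\subseteq f(D)\subseteq D$. By induction, $\mathcal C\subseteq D$.

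*Step 4: No regular Lyapunov function.* Suppose that $V$ is a regular Lyapunov function on $\mathbb R^4$. Let $c_*>0$ be its minimum on $\{L\ge8\}$. By regularity, $\{V\le c_*\}$ is the closure of $\{V<c_*\}$, so it lies in $\{L\le8\}$. By compactness, there is $c>c_*$ with $\{V\le c\}\subset\{L<9\}$.

Let $c'=\max\{c_*,M(c)\}<c$, with $M$ as in (4). Step 1 of the proof of Proposition 1 gives a smooth ball $D$ satisfying (3). It is forward invariant, since $f(D)\subseteq\{V\le c'\}\subset D$. It contains $0$ and a point with $L\ge8$. By Step 3 and (8), $\mathcal C\subseteq D\subset\mathcal O$. This contradicts the choice of $\mathcal C$. ∎

## 3. Application to total stability and integral action

### 3.1. Existence of invariant balls and equilibria

By Theorem 2, Assumption 1 of [1] holds for every asymptotically stable system that is $C^1$ near its equilibrium. The chart also describes the perturbed solutions, with no exponential stability in the original coordinates.

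**Proposition 2.** *Let the origin of (1) be asymptotically stable with domain of attraction $\mathcal A$, and let $f$ be $C^1$ near it. Let $T$ be a chart given by Theorem 2, and set $\mathcal N=\{|T|\le1\}$. For every compact $\mathcal C\subset\mathcal A$, there are a compact set $\mathcal K\subset\mathcal A$, a number $\delta_0>0$, and a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds.*

*If $\hat f$ is continuous and $|\hat f-f|\le\delta\le\delta_0$ on $\mathcal K$, then for the system $x^+=\hat f(x)$:*

1. *the ball $\mathcal N$ is forward invariant and contains an equilibrium;*
2. *every solution starting in $\mathcal C$ enters $\mathcal N$;*
3. *solutions starting in $\mathcal N$ satisfy $|T(x_k)|\le2^{-k}|T(x_0)|+2\omega(\delta)$.*

**Proof.** Let $\omega$ be the modulus of continuity of $T$ on $\mathcal N$. Choose $N$ with $f^N(\mathcal C)\subset\operatorname{int}\mathcal N$. Let $\mathcal K\subset\mathcal A$ be a compact neighborhood of $\mathcal N\cup\bigcup_{k\le N}f^k(\mathcal C)$.

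For small $\delta_0$, the closed $\delta_0$-neighborhood of $\{|T|\le1/2\}$ lies in $\mathcal N$. Then $\hat f(\mathcal N)\subseteq\mathcal N$, and Brouwer's theorem gives item 1. On $\mathcal N$ we have
$$
|T(\hat f(x))|\le\tfrac12|T(x)|+\omega(\delta),
$$
which gives item 3 by iteration. Finally, by uniform continuity of $f$ on $\mathcal K$, the first $N$ iterates of $\hat f$ are uniformly close to those of $f$ on $\mathcal C$ when $\delta_0$ is small. This gives item 2. ∎

The bare existence of an equilibrium can also be deduced from Browder's asymptotic fixed point theorem [24]. The invariant ball cannot: by Theorem 3, small invariant balls may fail to exist without the $C^1$ assumption, even for $\hat f=f$.

### 3.2. Integral action

As in [1], consider a plant with a generalized integrator and a feedback law:
$$
\xi^+=F(\xi,\alpha(\xi,\eta)),\qquad y=Y(\xi),\qquad\eta^+=\eta+\kappa(\xi,y). \tag{9}
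$$
All maps are continuous, and $\kappa(\xi,y)=0$ if and only if $y=0$.

**Proposition 3.** *Suppose that the origin of (9) is asymptotically stable and that the closed-loop map is $C^1$ near it. Fix a compact set $\mathcal C$ in its domain of attraction, and take $\mathcal N$ and $\mathcal K$ from Proposition 2. Replace $F,Y$ by continuous maps $\hat F,\hat Y$. If their values are sufficiently close to those of $F,Y$, uniformly for $(\xi,\eta)\in\mathcal K$, then the conclusions of Proposition 2 hold for the perturbed closed loop. Moreover, $y=0$ at each of its equilibria in $\mathcal N$.*

**Proof.** The map $\kappa$ is uniformly continuous on compact sets, so the two closed-loop maps are uniformly close on $\mathcal K$ and Proposition 2 applies. At an equilibrium, $\eta^+=\eta$ gives $\kappa(\xi,\hat Y(\xi))=0$. Hence $\hat Y(\xi)=0$. ∎

## 4. Conclusion

Asymptotically stable $C^1$ maps have local Lyapunov functions with ball-shaped sublevel sets in every dimension, and they are exponentially stable in suitable continuous coordinates. For $n\ge2$, differentiability alone is not enough, and a global statement needs an additional hypothesis such as a spectral gap. Passing from continuous to smooth Lyapunov functions without spurious critical points is always possible when $n\ne4$, and can be impossible when $n=4$. One local question remains open: whether the chart can be taken smooth when $n=4$ and all eigenvalues of the Jacobian lie on the unit circle.
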